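\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\huge Exponential Convergence in Constrained Distributed Optimization Requires a Non-smooth Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zeng, Liang and Hong obtained exponential convergence for strongly convex distributed optimization with local set constraints by coupling the agents through a sign function. We prove that a non-Lipschitz ingredient is necessary, even in fixed dimension. For every iteration built from projections and uniformly Lipschitz maps, with any memory and any dependence on time, there is a two-agent instance in $\R^3$ on which the error exceeds $\exp(-C\sqrt{k\log k})$ for infinitely many steps $k$. The instance has a quadratic objective and satisfies Slater's condition. The bound is sharp: in every fixed dimension, a distributed Lipschitz iteration attains $\exp(-c\sqrt{k\log k})$ for all non-smooth strongly convex objectives and all compact convex local sets satisfying Slater's condition. In continuous time, every semialgebraic or definable Lipschitz flow fails to converge exponentially on some instance in $\R^5$.
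\end{abstract}

\section{INTRODUCTION}

In constrained distributed optimization, each agent of a network holds an objective function and a constraint set, and the agents minimize the total objective over the intersection of the sets. Most algorithms for this task combine local projections or proximal steps with Lipschitz operations, such as averaging, gradient steps, momentum and multiplier updates. The primal-dual methods of \cite{zeng,lei}, ADMM and Dykstra's algorithm \cite{dykstra} follow this pattern.

It is a long-standing aim to make such algorithms converge exponentially, or linearly in the language of discrete time. For smooth strongly convex objectives, this has been achieved without constraints \cite{extra}, with suitable affine constraints \cite{qu,lzn}, and with a non-smooth term shared by all agents \cite{arys}. When the agents hold different convex sets, the linear rates known for these methods need additional assumptions on the instance \cite{wangpong,yuanxiao}. A recent example shows that the Proximal-Tracking method can be sublinear without them \cite{yuanxiao}.

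Li, Zeng, Liang and Hong \cite{source} took another route. They replaced the consensus constraints by an exact penalty, whose subgradient flow couples the agents through a sign function. With a sufficiently large penalty factor, their flow converges exponentially under strong convexity and Slater's condition alone. However, a sign function has infinite gain, and it chatters when sampled. Is this unavoidable, or has the right Lipschitz algorithm not yet been found?

Existing lower bounds do not decide this question. Those in \cite{as15,arys} exclude dimension-independent linear rates under a span assumption, using instances whose dimension grows with the number of steps. In fixed dimension, counting oracle calls cannot suffice, because cutting-plane methods converge linearly \cite{ny}. The bounds in \cite{as16} concern methods with coefficients fixed in advance. The continuous-time bounds in \cite{mj} limit the exponent on smooth problems, where the rate is exponential.

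This paper answers the question by limiting only the Lipschitz constant, or \emph{gain}, of the operations between projections. The contributions are as follows.
\begin{enumerate}[a)]
\item We determine the best rate of iterations with gain $\Gamma\ge2$. In every fixed dimension $m\ge3$, it is
\[
\exp\big(-\Theta(\sqrt{k\log k\,\log\Gamma})\big)
\]
(Theorems \ref{th_up} and \ref{th_low}). The lower bound allows nonlinear, time-varying and centralized algorithms with unlimited memory. It concerns only the primal error and holds on a single instance. Hence it also excludes linear rates with instance-dependent constants.

\item We show that a gain growing exponentially with $k$ permits linear convergence on all instances, whereas a gain $e^{o(k)}$ does not.

\item We prove that no definable Lipschitz flow built from projections converges exponentially on all instances (Theorem \ref{th_flow}). For Lipschitz flows that also use projections onto tangent cones, we exclude exponential stability, without assuming definability (Theorem \ref{th_stab}).
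\end{enumerate}

A system of finite gain needs time of order $\log(1/a)$ to act on a signal of relative size $a$. This delay is familiar from metastability in digital circuits \cite{marino}. Our main construction is a convex body that imposes the delay at many successive scales, wherever the algorithm places its queries. It is organized as a resisting oracle in the sense of \cite{ny}. The matching algorithm combines cutting planes with the idea of parallel search \cite{km}.

Section II collects preliminaries, and Section III describes the problem and the algorithms. Section IV proves the main results. Section V gives examples, and Section VI concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm and $B(x;r)$ is the closed ball with center $x$ and radius $r$. A Lipschitz constant of a map with several arguments or outputs refers to the maximum of their norms. The vector of ones is $\mathbf 1$. The positive constants $C$ and $c$ may change from line to line.

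\section{PRELIMINARIES}

\subsection{Convex Analysis}

For a closed convex set $\Omega$, let $P_\Omega$, $\mathcal T_\Omega$ and $\mathcal N_\Omega$ be its projection, tangent cone and normal cone. For $p\in\Omega$, we have $p=P_\Omega(q)$ if and only if $q-p\in\mathcal N_\Omega(p)$. The projection is $1$-Lipschitz. It depends continuously on $\Omega$ in the Hausdorff metric, uniformly for bounded $q$.

For a proper closed convex function $h$ and $\mu>0$, let
\[
\prox_{\mu h}(q)={\rm argmin}_x\{\mu h(x)+\tfrac12\|x-q\|^2\}.
\]
The map $G={\rm Id}-\prox_{\mu h}$ satisfies
\begin{equation}\label{firm}
\langle G(y)-G(y'),y-y'\rangle\ge\|G(y)-G(y')\|^2,
\end{equation}
and so does any average of such maps. If $h$ is $\beta$-strongly convex, then $\prox_{\mu h}$ is $(1+\mu\beta)^{-1}$-Lipschitz. See \cite{bc}.

If the uniform distribution on a convex body $Z\subset\R^m$ has mean $b$ and covariance $\Sigma$, then by \cite{kls}
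\begin{equation}\label{round}
b+\Sigma^{1/2}B(0;1)\subset Z\subset b+\Sigma^{1/2}B(0;m+1).
\end{equation}

\subsection{Definable Functions}

This subsection is used only for Theorem \ref{th_flow}. \emph{Definable} means definable in a fixed o-minimal expansion of the real field \cite{vdd}. This covers all semialgebraic maps. For a suitable structure, it also covers finite formulas involving $\exp$, $\log$ and $\tanh$. Compositions of definable maps are definable, and so are the projections onto a definable family of closed convex sets.

We use the following consequence of cell decomposition and uniform finiteness. Fix a definable family of real functions on intervals and an integer $D$. Then the domain of each member splits into a uniformly bounded number of points and open intervals. On each of these intervals the member is $C^D$, and its derivatives of orders $0,\dots,D$ are monotone and of constant sign.

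The next lemma says that a definable Lipschitz flow cannot oscillate rapidly at small scales. It is in the spirit of Yomdin's parametrizations \cite{yomdin}.

\begin{lemma}\label{lem_tame}
Let $V_\theta(t,w)$ be a definable family of vector fields that are $L$-Lipschitz in $w$ and satisfy $\|V_\theta(t,0)\|\le L$. For each $\gamma\in(0,1)$ there are $D$ and $C$ such that the following holds for all small $\xi>0$, uniformly in $\theta$. Every solution of $\dot w=V_\theta(t,w)$ on a unit interval with $\|w\|\le1/\xi$ is uniformly within $\xi$ of a piecewise polynomial of degree at most $D$ with at most $C\xi^{-\gamma}$ pieces.
\end{lemma}

\begin{proof}
First let $g$ belong to a definable family on an interval $I$, with $|g|\le1$. Split $I$ as above, and let $\rho(t)$ be the distance from $t$ to the ends of its subinterval. We claim that $|g^{(j)}(t)|\le C\rho(t)^{-j}$ for $j\le D$. By monotonicity, $|g^{(j)}|\ge|g^{(j)}(t)|$ on an interval of length $\rho(t)/2$ on one side of $t$. Integrating over this interval and using the bound for $g^{(j-1)}$ proves the claim.

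Let $\delta\in(0,1/4)$. Approximate $g$ by zero on the fraction $\delta$ of each subinterval nearest to either end. Split the rest dyadically toward the ends, and cut each dyadic part into $\lceil\delta^{-1/D}\rceil$ equal pieces. Taylor's formula gives a piecewise polynomial of degree less than $D$, with $O(\delta^{-1/D}\log(1/\delta))$ pieces and $L^1$ error $O(\delta|I|)$.

Now put $N=\lceil6/\gamma\rceil$, $D=\lceil6N/\gamma\rceil$ and $\Delta=1/\lceil\xi^{-\gamma/2}\rceil$. On an interval $[t_0,t_0+\Delta]$ we perform $N$ inexact Picard steps, starting from $w_0\equiv w(t_0)$. Suppose that $w_j$ is piecewise polynomial of degree at most $D$, with uniform error $e_j\le2/\xi$. On each piece, $V_\theta(t,w_j(t))$ belongs to one definable family and is bounded by $C/\xi$.

By the first part, we can approximate this function with mean error $\xi/2$ after splitting the piece into $C\xi^{-3/D}$ parts. Let $w_{j+1}$ be $w(t_0)$ plus the integral of the approximation. Then
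\[
e_{j+1}\le L\Delta e_j+\Delta\xi/2 .
\]
For small $\xi$ this gives $e_N\le2L^N\xi^2+\Delta\xi\le\xi$. The total number of pieces is at most $\Delta^{-1}(C\xi^{-3/D})^N=O(\xi^{-\gamma})$.
\end{proof}

\section{FORMULATION AND REFORMULATION}

\subsection{Problem Formulation}

As in \cite{source}, $n\ge2$ agents solve
\begin{equation}\label{prob}
\min~\sum_{i=1}^nf_i(x)\qquad{\rm s.t.}\quad x\in\bigcap_{i=1}^n\Omega_i\subset\R^m .
\end{equation}

\begin{assumption}\label{as1}
The sets $\Omega_i$ are convex and compact, lie in a known ball, and have a common interior point.
\end{assumption}

\begin{assumption}\label{as2}
Each $f_i$ is convex on a neighborhood of $\Omega_i$ and $\beta$-strongly convex on $\Omega_i$, with $\beta>0$.
\end{assumption}

\begin{assumption}\label{as3}
The communication graph is undirected and connected.
\end{assumption}

An \emph{instance} is a problem satisfying these assumptions, and $x^*$ is its solution. Let $h_i$ equal $f_i$ on $\Omega_i$ and $+\infty$ elsewhere. For $\mu=0$, we read $\prox_{\mu h_i}$ as $P_{\Omega_i}$.

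\begin{definition}\label{def_alg}
An algorithm has a state $w$. At time $t$ it makes a fixed number $J$ of queries
\begin{equation}\label{query}
q_j=Q_j(t,w,p_1,\dots,p_{j-1}),\qquad p_j=\prox_{\mu_j(t)h_{i_j}}(q_j),\qquad j=1,\dots,J,
\end{equation}
where $\mu_j(t)\ge0$. With $p=(p_1,\dots,p_J)$, agent $i$ outputs $x_i(t)=X_i(t,w,p)$. The state obeys either
\begin{equation}\label{dyn}
w(t+1)=F(t,w(t),p)\qquad\text{or}\qquad\dot w=F(t,w,p).
\end{equation}
We call the first an \emph{iteration} and the second a \emph{flow}. The maps, the stepsizes and $w(0)$ do not depend on the instance. The algorithm has \emph{gain} $\Gamma_t$ if $Q_j$, $X_i$ and $F$ are $\Gamma_t$-Lipschitz in $(w,p)$ at time $t$, where $\Gamma_t\ge2$ is nondecreasing. It is \emph{Lipschitz} if $\Gamma_t=\Gamma$ is constant.
\end{definition}

The state of an iteration may lie in any normed space. For a flow, the state is finite-dimensional, and the maps are measurable in $t$ and bounded in $t$ at $(w,p)=0$. A flow is definable if its maps and stepsizes are definable. The trajectory from $w(0)$, together with its queries and answers, is called the \emph{run}.

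\begin{remark}
In the lower bounds, only $\Omega_1$ is unknown and all $f_i$ equal one fixed quadratic. The maps may depend on all the other data, so gradient steps are covered as well.
\end{remark}

\subsection{Reformulation}

For the upper bound, we replace (\ref{prob}) by the equation $G_\mu(y)=0$, where
\[
G_\mu(y)=y-\frac1n\sum_{i=1}^n\prox_{\mu h_i}(y),\qquad0<\mu\le1 .
\]

\begin{lemma}\label{lem_ref}
The map $G_\mu$ has a unique zero $y_\mu$, which lies in the convex hull of $\bigcup_i\Omega_i$. For all $y$,
\begin{equation}\label{cut}
\langle G_\mu(y),y_\mu-y\rangle+\|G_\mu(y)\|^2\le0 .
\end{equation}
If $\|G_\mu(y)\|\le2\mu^2$, then $\|y-x^*\|\le C\sqrt\mu$, where $C$ depends only on the instance.
\end{lemma}

\begin{proof}
The average of the proximal maps is a contraction. This gives $y_\mu$, together with
\[
\|y-y_\mu\|\le\frac{1+\mu\beta}{\mu\beta}\|G_\mu(y)\|.
\]
Inequality (\ref{cut}) follows from (\ref{firm}).

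By Assumption \ref{as1}, there are $\lambda_i\in\partial h_i(x^*)$ with $\sum_i\lambda_i=0$. Put $p_i=\prox_{\mu h_i}(y_\mu)$. The vectors $(y_\mu-p_i)/\mu\in\partial h_i(p_i)$ also sum to zero. Strong monotonicity therefore gives
\[
\beta\sum_i\|p_i-x^*\|^2\le\sum_i\Big\langle\frac{y_\mu-p_i}\mu-\lambda_i,\,p_i-y_\mu\Big\rangle\le\frac\mu4\sum_i\|\lambda_i\|^2 .
\]
Since $y_\mu$ is the mean of the $p_i$, we obtain $\|y_\mu-x^*\|\le C\sqrt\mu$. The last claim follows.
\end{proof}

\section{MAIN RESULTS}

We first construct a Lipschitz algorithm whose rate is faster than every power of $1/k$. We then show that this rate cannot be improved.

\subsection{Distributed Lipschitz Algorithm}

Rescale so that $\Omega_i\subset B(0;1/2)$. Fix $\Gamma\ge2$ and a rooted spanning tree. To evaluate $G_\mu(y)$, the agents copy $y$ down the tree, apply their proximal maps, and pass subtree averages upward. This takes $O(n)$ steps of gain at most $2$.

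The algorithm runs in epochs $\ell=1,2,4,\dots$, with $\mu=e^{-\ell}$ and $\xi=\mu^4$. In each epoch the root keeps an initially empty list of pairs $(y_j,g_j)$, where $g_j=G_\mu(y_j)$. The list defines
\[
Z=\{y\in B(0;1):\ \langle g_j,y-y_j\rangle+\|g_j\|^2\le\xi\ \text{ for all }j\}.
\]
Let $W=\lceil C_1\ell/\log\Gamma\rceil$, and let $N$ be the least $m$th power that is at least $\max\{W,C_1\}$. Here $C_1$ is a large constant depending on $m$. The epoch consists of $\lfloor2m^2\log(2/\xi)/\log N\rfloor+1$ rounds of the following form.
\begin{enumerate}[1)]
\item Take a uniform grid of $N$ points in $[-m-1,m+1]^m$. Map it by $v\mapsto b+\Sigma^{1/2}v$, with $b$ and $\Sigma$ as in (\ref{round}), and project the points onto $B(0;1)$. Store only their multiples by $\Gamma^{-W}$ in a buffer.
\item Multiply the buffer by $\Gamma$ in each of the next $W$ steps.
\item Evaluate $G_\mu$ at the $N$ points in the buffer, one after another, and append the pairs to the list.
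\end{enumerate}
At the end of the epoch, the root forms
\begin{equation}\label{out}
\hat x=\frac{\sum_j\omega_jy_j}{\max\{\sum_j\omega_j,\,3\xi\}},\qquad\omega_j=\max\{4\xi-\|g_j\|^2,0\},
\end{equation}
again by storing $\Gamma^{-W}\hat x$ and amplifying it. The point $\hat x$ is copied to all agents and serves as their output until it is replaced.

\begin{theorem}\label{th_up}
The algorithm can be realized as a distributed iteration with gain $\Gamma$. On every instance and for all large $k$,
\[
\max_i\|x_i(k)-x^*\|\le\exp\big(-c\sqrt{k\log k\,\log\Gamma}\big),
\]
where $c>0$ depends only on $m$ and $n$. With $W=0$ instead, it has gain $\Gamma_k=e^{O(k)}$ and converges linearly.
\end{theorem}

\begin{proof}
\emph{Gain.} Call a list consistent if $\|y_j\|\le1$, $\|g_j\|\le2$, and some $\bar y\in B(0;1/2)$ satisfies $\langle g_j,\bar y-y_j\rangle+\|g_j\|^2\le0$ for all $j$. In that case $B(\bar y;\xi/2)\subset Z$. By Lemma \ref{lem_ref}, every list occurring in a run is consistent.

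Take two consistent lists of equal length whose entries differ by at most $\delta$, with sets $Z,Z'$ and points $\bar y,\bar y'$. Their constraint functions differ by at most $8\delta$ on the unit ball. Moving any point of $Z$ toward $\bar y'$ by the fraction $\min\{1,8\delta/\xi\}$ thus gives a point of $Z'$. By symmetry, the Hausdorff distance between $Z$ and $Z'$ is at most $16\delta/\xi$.

The volume and the first two moment integrals of a convex subset of $B(0;1)$ are Lipschitz in the Hausdorff metric. Moreover, ${\rm vol}\,Z\ge c\xi^m$, and $\Sigma\succeq c\xi^2I$ by (\ref{round}). Hence the new query points are $e^{C\ell}$-Lipschitz functions of a consistent list, with $C=C(m)$. The same holds for (\ref{out}), since the list has length $O(\ell^2)$.

Extend these functions to all lists coordinatewise, using McShane's theorem. For large $C_1$, their multiples by $\Gamma^{-W}$ are $1$-Lipschitz. All other steps have gain at most $\Gamma$.

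\emph{Accuracy.} Suppose that all pairs of a round satisfy $\|g_j\|^2>\xi$. Each queried point then violates its own constraint, so the new set $Z$ contains no point of the mapped grid. In the coordinates $v$, it is a convex subset of a fixed cube with inradius $O(N^{-1/m})$. Its volume in these coordinates is therefore $O(N^{-1/m})$, while the old set contains a unit ball. Thus the round multiplies the volume by at most $N^{-1/(2m)}$, provided that $C_1$ is large.

This cannot happen in every round, because $Z$ always contains a ball of radius $\xi/2$. Hence some $\|g_j\|^2\le\xi$, and $\sum_j\omega_j\ge3\xi$. So $\hat x$ is a convex combination of points with $\|g_j\|\le2\mu^2$. Lemma \ref{lem_ref} gives $\|\hat x-x^*\|\le Ce^{-\ell/2}$.

\emph{Time.} For large $\ell$, an epoch takes $O(\ell^2/(\log\Gamma\log\ell))$ steps, and the same bound holds for all epochs up to $\ell$ together. If a large step $k$ lies in epoch $\ell$, then $\ell\ge c\sqrt{k\log k\log\Gamma}$. The output of epoch $\ell/2$ has the asserted accuracy.

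If $W=0$, then $N$ is constant, and an epoch takes $\Theta(\ell)$ steps of gain $e^{O(\ell)}$. This proves the last claim.
\end{proof}

\subsection{Hard Instances}

Let $d\in\{1,2\}$ and $m=2d+1$. Write $x=(u,z)$ with $u=(s,y)\in\R^d\times\R^d$, and put $U=[-1,1]^{2d}$. For a continuous convex function $\varphi:U\to[-\frac12,3]$, consider two agents with
\begin{equation}\label{inst}
\begin{aligned}
&f_1(x)=f_2(x)=\tfrac12\|x-x^\circ\|^2,\qquad x^\circ=(0,-4\cdot\mathbf1,-1),\\
&\Omega_1=\{(u,z):u\in U,\ \varphi(u)\le z\le4\},\\
&\Omega_2=[-1,1]^d\times[0,1]^d\times[-4,4].
\end{aligned}
\end{equation}
The intersection contains a fixed ball of radius $1/2$. Larger $m$ and $n$ are obtained by taking products with intervals and by repeating agent 2. So it suffices to prove lower bounds for (\ref{inst}).

For $0<a\le1$ and $u_c=(s_c,0)$, define the ellipsoid
\[
B_a(u_c;r)=\{(s,y):\|s-s_c\|^2+\|y\|^2/a^2\le r^2\}.
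\]
For $0<r\le a/2$, we call $\varphi$ \emph{$(a,r)$-regular with center $u_c$} if it is convex, $C^1$ and semialgebraic, and
\begin{enumerate}[(R1)]
\item $-\frac12<\varphi<3$, $\|s_c\|<\frac12$ and $\|\nabla\varphi(u_c)\|<1$;
\item $s_c+(1+\varphi(u_c))\nabla_s\varphi(u_c)=0$;
\item $\varphi$ is quadratic with Hessian ${\rm diag}(I,a^{-2}I)$ on a neighborhood of $B_a(u_c;r)$.
\end{enumerate}
We call $\varphi$ \emph{regular} if it is $(a,r)$-regular for some $a,r$. An example is $\frac12\|u\|^2$.

For a regular function, the ellipsoid lies in the interior of $U$, and $\|\nabla\varphi\|\le2$ on it. The solution is $x^*=(u_c,\varphi(u_c))$. Indeed, with $\varphi$ and $\nabla\varphi$ evaluated at $u_c$, condition (R2) gives
\[
x^\circ-x^*=(1+\varphi)(\nabla\varphi,-1)+\big(0,\,-4\cdot\mathbf1-(1+\varphi)\nabla_y\varphi,\,0\big).
\]
The first term is normal to $\Omega_1$, and by (R1) the second is normal to $\Omega_2$. We call $\lambda_c=\nabla_y\varphi(u_c)$ the \emph{slope} of $\varphi$.

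For a query $q$ with $p=P_{\Omega_1}(q)=(u,z)$, define the \emph{depth} $\tau=z-q_z$. The query \emph{visits} a set $B\subset U$ if $u\in B$. The next lemma moves the center and the slope by a local change, and bounds the effect on projections.

\begin{lemma}\label{lem_plant}
There is an absolute constant $\kappa\in(0,1/4)$ with the following property. Let $\varphi$ be $(a,r)$-regular, put $B=B_a(u_c;r)$, and let
\[
\|s'-s_c\|\le\kappa r,\qquad\|\lambda'-\lambda_c\|\le\kappa r/a .
\]
Then there is a convex, $C^1$, semialgebraic function $\tilde\varphi$, equal to $\varphi$ outside $B$, that satisfies (R2) and (R3) with center $u'=(s',0)$, slope $\lambda'$ and radius $r/4$. The quantities in (R1) change by $O(r/a)$. If (R1) remains valid, the projections $P$ and $\tilde P$ onto the two sets $\Omega_1$ satisfy:
\begin{enumerate}[(i)]
\item $\tilde Pq=Pq$ if $q$ does not visit $B$;
\item $\|\tilde Pq-Pq\|\le14r$ for all $q$;
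\item $\|\tilde Pq-Pq\|\le(14a+\max\{\tau,0\})r$ for all $q$.
\end{enumerate}
Here visits and depths refer to $P$.
\end{lemma}

\begin{proof}
Fix a piecewise polynomial $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Use the coordinates $v=((s-s_c)/r,\,y/(ar))$. Set $\tilde\varphi=\varphi+\psi$, where
\[
\psi(u)=\langle g,u-u'\rangle\,\chi(\|v\|^2),\qquad
g_s=-\frac{s'}{1+\varphi(u')}-\nabla_s\varphi(u'),\qquad g_y=\lambda'-\lambda_c .
\]
By (R2), $g_s$ vanishes when $s'=s_c$. It is a Lipschitz function of $s'$ with an absolute constant, so $\|g_s\|\le C\kappa r$.

In the coordinates $v$, the function $\varphi/r^2$ has Hessian $I$ on the unit ball, and $\psi/r^2$ has $C^2$ norm $O(\kappa)$. For small $\kappa$, it follows that $\tilde\varphi$ is convex and
\begin{equation}\label{psi}
|\psi|\le r^2\le ar,\qquad\|\nabla_s\psi\|\le r .
\end{equation}
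The function $\psi$ is affine on $B_a(u_c;r/2)$ and vanishes at $u'$. This gives the claims about (R1)--(R3).

Let $p=Pq=(u,z)$. If $u\notin B$ or $z=4$, the two sets coincide near $p$, and so $\tilde Pq=p$. This proves (i). If $u\in B$ and $\varphi(u)<z<4$, then $q=p$, and (\ref{psi}) gives $\|\tilde Pq-p\|\le ar$.

In the remaining case, $u\in B$, $z=\varphi(u)$ and $q=p+\tau(\nabla\varphi(u),-1)$ with $\tau\ge0$. For any $\tilde u\in B$, the point $\tilde p=(\tilde u,\tilde\varphi(\tilde u))$ is the image under $\tilde P$ of $\tilde p+\tau(\nabla\tilde\varphi(\tilde u),-1)$. Since $\tilde P$ is $1$-Lipschitz and $\|\tilde p-p\|\le3\|\tilde u-u\|+ar$, we get
\begin{equation}\label{back}
\|\tilde Pq-p\|\le6\|\tilde u-u\|+2ar+\tau\|\nabla\tilde\varphi(\tilde u)-\nabla\varphi(u)\| .
\end{equation}

For (ii), let $\tilde u$ minimize $\tilde\varphi-\langle\nabla\varphi(u),\cdot\rangle$ over $U$. If $\tilde u\notin B$, it is also a local minimizer of $\varphi-\langle\nabla\varphi(u),\cdot\rangle$. But the only minimizer of that convex function is $u$, by (R3). Hence $\tilde u\in B$. It follows that $\|\tilde u-u\|\le2r$ and that the last term of (\ref{back}) vanishes.

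For (iii), minimize the same function over $y$ only, keeping the $s$-component of $u$ fixed. As before, $\tilde u\in B$, and now $\|\tilde u-u\|\le2ar$. The $y$-components of the two gradients in (\ref{back}) agree. By (R3), their $s$-components differ by $\nabla_s\psi(\tilde u)$. Then (\ref{psi}) and (\ref{back}) give (iii).
\end{proof}

We call the change in Lemma \ref{lem_plant} a \emph{shift of radius $r$}. The next lemma makes $a$ as small as we wish.

\begin{lemma}\label{lem_stiff}
Let $\varphi$ be $(a_0,r)$-regular, and let $\delta>0$. There are $\sigma\in(0,1/2)$ and a semialgebraic family of $(a,\sigma a)$-regular functions $\varphi_a$, $0<a<a_0$, with the following property. For every $\eta\in(0,\kappa/4]$, the function $\varphi_a$ and all functions obtained from it by successive shifts of radii $\sigma a,\sigma a\eta,\sigma a\eta^2,\dots$ are regular and uniformly within $\delta$ of $\varphi$.
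\end{lemma}

\begin{proof}
Take a small $\rho>0$ such that $\varphi$ is quadratic on $B(u_c;\rho)$. Its Hessian there is at least $I$. Put $M=a^{-2}-a_0^{-2}$ and
\[
\Psi(y)=\max_{\|\lambda\|\le\sigma}\Big\{\langle\lambda,y\rangle-\frac{\|\lambda\|^2}{2M}\Big\},\qquad
\varphi_a(u)=\varphi(u)+\Psi(y)\,\chi(\|u-u_c\|^2/\rho^2).
\]
The function $\Psi$ is convex with Lipschitz gradient, $\|\nabla\Psi\|\le\sigma$, and $0\le\Psi(y)\le\sigma\|y\|$. The added term therefore has Hessian at least $-C(\sigma/\rho)I$ almost everywhere. Choose $\sigma$ to be a small absolute multiple of $\rho$. Then $\varphi_a$ is convex.

We have $\Psi(y)=M\|y\|^2/2$ for $\|y\|\le\sigma/M$, and $\sigma/M>\sigma a^2$. Hence $\varphi_a$ is $(a,\sigma a)$-regular with center $u_c$. This modification and all later shifts change $\varphi$ and the quantities in (R1) by $O(\sigma\sum_{l\ge0}\eta^l)=O(\rho)$ in total. A small enough $\rho$ completes the proof.
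\end{proof}

\subsection{Convergence Rate Analysis}

Fix an algorithm. On (\ref{inst}) we have
\[
\prox_{\mu h_i}(q)=P_{\Omega_i}\Big(\frac{q+\mu x^\circ}{1+\mu}\Big).
\]
So we may assume that all queries are projections, without increasing the gain.

Divide $[0,KT)$ into $K$ windows of integer length $T\ge2$. Consider the runs on two functions $\varphi$ and $\tilde\varphi$. Suppose that their states agree at the start of a window, and that $\|\tilde Pq-Pq\|\le\epsilon$ for all queries to $\Omega_1$ made in this window by the run on $\varphi$. Then corresponding queries and answers satisfy
\begin{equation}\label{gain}
\|\tilde q_j-q_j\|\le\Lambda\epsilon,\qquad\|\tilde p_j-p_j\|\le\Lambda\epsilon
\end{equation}
throughout the window. Here $\Lambda=L^T$ for an iteration and $\Lambda=Le^{LT}$ for a flow, with $L=\Gamma_{KT}^{4J}$.

To verify this, note that $\|\tilde p_j-p_j\|\le\|\tilde q_j-q_j\|+\epsilon$. Each of the $J$ queries, and then $F$, multiplies the maximum of $\epsilon$ and all preceding differences by at most $\Gamma_{KT}+1$. Now use induction for iterations and Gronwall's inequality for flows.

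A run leaves two \emph{traces} in $\R^d$ during a window. As $q$ ranges over its queries to $\Omega_1$, with answer $p$ and depth $\tau$, these are the sets of values of
\begin{equation}\label{trace}
p_s\qquad\text{and}\qquad\frac{(q-p)_y}{\max\{\tau,\sqrt a/2\}} .
\end{equation}
We call them the position trace and the slope trace. The following lemma is the core of the lower bounds.

\begin{lemma}\label{lem_delay}
Take $\varphi,\delta,\sigma,a,\eta$ as in Lemma \ref{lem_stiff}, put $r_l=\sigma a\eta^{2l}$, and assume that
\begin{equation}\label{small}
200\Lambda\sqrt a\le\eta .
\end{equation}
Assume also the following, for every function obtained from $\varphi_a$ by at most $2K$ of the shifts in that lemma, every window, and either trace $S$:
\begin{itemize}
\item[(H)] every ball of radius $\varrho\ge\kappa r_K$ in $\R^d$ contains a point at distance at least $4\eta\varrho/\kappa$ from $S$.
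\end{itemize}
Then there is a regular function, uniformly within $\delta$ of $\varphi$, on which
\[
\|x_1(KT-1)-x^*\|\ge\kappa r_K/2 .
\]
\end{lemma}

\begin{proof}
We construct $(a,r_l)$-regular functions $\phi_l$, $l=0,\dots,K$, such that the run on $\phi_l$ does not visit the ellipsoid of $\phi_l$ before time $lT$. Start with $\phi_0=\varphi_a$.

Suppose that $\phi_l$ is given, with center $u_c$, slope $\lambda_c$, radius $r=r_l$ and ellipsoid $B$. By Lemma \ref{lem_plant}(i), shifts inside $B$ change neither the run before time $lT$ nor the state at that time. We treat the window $[lT,(l+1)T)$ in two steps.

\emph{Step 1: hiding the slope.} By (H), there is $\lambda'$ within $\kappa r/a$ of $\lambda_c$ whose distance from the slope trace of $\phi_l$ is at least $4\eta r/a$. Let $\phi'$ be the shift of radius $r$ with center $u_c$ and slope $\lambda'$. Put $r'=\eta r$ and $B'=B_a(u_c;r')$. We claim that every query of the run on $\phi'$ that visits $B'$ in this window has depth at most $\sqrt a$.

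Suppose instead that such a query $q'$, with answer $p'=(u,z)$, has depth $\tau'>\sqrt a$. Then $p'$ lies on the graph of $\phi'$. With $\lambda=\nabla_y\phi'(u)$, we have
\[
(q'-p')_y=\tau'\lambda,\qquad\|\lambda-\lambda'\|\le\eta r/a,\qquad\|\lambda\|\le2 .
\]
Let $q,p,\tau$ be the corresponding quantities in the run on $\phi_l$. By Lemma \ref{lem_plant}(ii), (\ref{gain}) and (\ref{small}),
\[
\|(q-p)-(q'-p')\|\le28\Lambda r\le\sqrt a/2 .
\]
Thus $\tau\ge\sqrt a/2$, and
\[
\Big\|\frac{(q-p)_y}{\tau}-\lambda\Big\|\le\frac{3\cdot28\Lambda r}{\sqrt a/2}=168\Lambda\sqrt a\,\frac ra\le\frac{\eta r}a .
\]
The slope trace of $\phi_l$ then comes within $2\eta r/a$ of $\lambda'$. This contradiction proves the claim.

\emph{Step 2: hiding the center.} By (H), there is $s'$ within $\kappa r'$ of $s_c$ whose distance from the position trace of $\phi'$ is at least $4\eta r'$. Let $\phi_{l+1}$ be the shift of $\phi'$ of radius $r'$ with center $(s',0)$ and slope $\lambda'$.

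By Step 1 and Lemma \ref{lem_plant}(i), (iii), the projections for $\phi'$ and $\phi_{l+1}$ differ by at most $15\sqrt a\,r'$ at every query that the run on $\phi'$ makes in this window. By (\ref{gain}), the answers in the two runs differ by at most $15\Lambda\sqrt a\,r'\le\eta r'$. The position trace of $\phi_{l+1}$ therefore stays at distance at least $3\eta r'$ from $s'$.

Since $r_{l+1}=\eta r'$, the new ellipsoid is not visited in this window. It is contained in $B$, so it is not visited earlier either. This completes the induction.

Finally, apply one more shift to $\phi_K$, moving its center by $\kappa r_K$. The two functions give the same output at time $KT-1$, while their solutions are at least $\kappa r_K$ apart. One of them has the asserted error.
\end{proof}

Let $\Phi$ be the closure of the regular functions in the uniform norm. This is a complete metric space, and each of its elements defines an instance (\ref{inst}). By continuity of projections and (\ref{gain}), both $x^*$ and the output at a fixed time are continuous on $\Phi$. Hence, for any function $\varepsilon(t)$ and any $N$, the set
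\begin{equation}\label{open}
\{\varphi\in\Phi:\ \|x_1(t)-x^*\|>\varepsilon(t)\ \text{ for some }t\ge N\}
\end{equation}
is open. A subset of $\Phi$ is \emph{residual} if it contains a countable intersection of dense open sets. By Baire's theorem, it is then nonempty.

\begin{theorem}\label{th_low}
Let $d=1$, so that $m=3$. For every iteration, the following statements hold on a residual set of $\varphi\in\Phi$.
\begin{enumerate}[(i)]
\item If the gain is a constant $\Gamma$, then
\[
\|x_1(k)-x^*\|>\exp\big(-C\sqrt{k\log k\,\log\Gamma}\big)
\]
for infinitely many $k$, where $C$ depends only on $J$.
\item If $\log\Gamma_k=o(k)$, then $\limsup_{k\to\infty}k^{-1}\log\|x_1(k)-x^*\|\ge0$.
\end{enumerate}
In particular, no iteration with subexponential gain converges linearly on all instances.
\end{theorem}

\begin{proof}
Fix a regular $\varphi$ and $\delta>0$, and take $a_0,\sigma$ from Lemma \ref{lem_stiff}. A trace has at most $JT$ points. So (H) holds with
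\[
\eta=\frac{\kappa}{4(JT+1)} .
\]
Condition (\ref{small}) holds with $a=\min\{a_0/2,(\eta/(200\Lambda))^2\}$. Lemma \ref{lem_delay} gives a function within $\delta$ of $\varphi$ whose error $E$ at step $k=KT-1$ satisfies
\begin{equation}\label{master}
\log(1/E)\le C_{\varphi,\delta}+C_J\big(T\log\Gamma_{KT}+K\log T\big).
\end{equation}

For (i), take $K=\lceil T\log\Gamma/\log T\rceil$ and let $T$ be large. The right side of (\ref{master}) is then less than $4C_JT\log\Gamma$. Also $k\ge T$ and $k\ge T^2\log\Gamma/(2\log T)$, so
\[
T\log\Gamma\le\sqrt{2k\log k\log\Gamma}.
\]
Thus, for every $N$, the set (\ref{open}) with the threshold in (i) is dense. Intersecting over $N$ proves (i).

For (ii), fix $N$ and choose $T$ with $C_J\log T/T<1/(2N)$. As $K\to\infty$, the right side of (\ref{master}) divided by $k$ tends to $C_J\log T/T$. Hence (\ref{open}) is dense for $\varepsilon(k)=e^{-k/N}$. Intersecting over $N$ proves (ii).
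\end{proof}

A flow makes a continuum of queries and can sweep an interval. We therefore take $d=2$ and use Lemma \ref{lem_tame} to show that its traces cannot fill a disc.

\begin{theorem}\label{th_flow}
Let $d=2$, so that $m=5$. For every definable Lipschitz flow, there is a residual set of $\varphi\in\Phi$ on which
\[
\limsup_{t\to\infty}\,t^{-1}\log\|x_1(t)-x^*\|\ge0 .
\]
\end{theorem}

\begin{proof}
Fix a regular $\varphi$, a number $\delta>0$ and an integer $K\ge4$. Let $T$ be large, and put
\[
\Lambda=Le^{LT},\qquad a=\Lambda^{-8},\qquad\eta=a^{1/K}.
\]
Then (\ref{small}) holds, and $r_K=\sigma a^3$. We verify (H). The constants in this verification may depend on $\varphi$, $\delta$, $K$ and the flow, but not on $T$.

The functions obtained from $\varphi_a$ by at most $2K$ shifts belong to one semialgebraic family of convex functions. Its parameters are $a$ and the centers, radii and vectors $g$ of the shifts. The corresponding closed-loop vector fields form a definable family, to which Lemma \ref{lem_tame} applies.

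On $[0,KT]$ the state is bounded by $a^{-C}$. On a ball of comparable radius, the maps from the state to the quantities (\ref{trace}) are $a^{-C}$-Lipschitz, after increasing $C$. They are also definable, jointly with time and the parameters.

Apply Lemma \ref{lem_tame} with $\xi=a^{C_2}$ for a large constant $C_2$, and with $\gamma=1/(2KC_2)$. It follows that each trace lies within distance $a^4$ of $O(Ta^{-1/(2K)})$ planar curves from one definable family. After a bounded subdivision of each curve, both of its coordinates are monotone.

Take a disc of radius $\varrho\ge\kappa r_K$ and a square of side $\varrho$ inside it. Divide the square into $\nu\times\nu$ half-open cells, where $\nu=\lfloor\kappa/(16\eta)\rfloor$. A curve with monotone coordinates meets at most $2\nu$ cells. Since $Ta^{-1/(2K)}=o(\nu)$, some cell meets none of the curves. The distance from its center to the trace is at least
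\[
8\eta\varrho/\kappa-a^4\ge4\eta\varrho/\kappa .
\]
This proves (H).

For large $T$, Lemma \ref{lem_delay} now gives a function within $\delta$ of $\varphi$ whose error at $t=KT-1$ is at least
\[
\kappa\sigma a^3/2>a^4\ge e^{-33LT}\ge e^{-66Lt/K}.
\]
Taking $K\ge66LN$ shows that (\ref{open}) is dense for $\varepsilon(t)=e^{-t/N}$. Intersecting over $N$ completes the proof.
\end{proof}

\begin{remark}
A countable intersection of residual sets is residual. So in each theorem a single instance defeats any given countable family of algorithms. This also covers time-invariant, finite-dimensional algorithms whose maps are only locally Lipschitz. Project the arguments of these maps onto balls of radius $N$, and apply the theorems for every integer $N$. On the resulting instance, the original algorithm either has an unbounded state or fails to converge exponentially.
\end{remark}

\subsection{Stability Analysis}

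The flows in \cite{source,zeng} project onto tangent cones, which Definition \ref{def_alg} does not include. We therefore consider
\begin{equation}\label{tan}
\dot x_i=P_{\mathcal T_{\Omega_i}(x_i)}[H_i(t,\zeta,p)],\quad i=1,2,\qquad\dot w=F(t,\zeta,p),
\end{equation}
where $\zeta=(x_1,x_2,w)$ and $p$ is computed from $\zeta$ as in (\ref{query}). The maps satisfy the conditions for a Lipschitz flow, but need not be definable. The initial value $w(0)$ is fixed, and $x_i(0)$ is the projection of a fixed point onto $\Omega_i$. The first equation is equivalent to $\dot x_i\in H_i-\mathcal N_{\Omega_i}(x_i)$, so solutions exist and are unique \cite{brezis}.

We call (\ref{tan}) \emph{exponentially stable} on an instance if its run tends to a set $\mathcal E$ with two properties. First, $x_1=x^*$ on $\mathcal E$. Second, there are $M,\alpha,\rho>0$ such that every solution starting within $\rho$ of $\mathcal E$, at any time $t_0$, satisfies
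\[
\dist(\zeta(t),\mathcal E)\le Me^{-\alpha(t-t_0)}\dist(\zeta(t_0),\mathcal E),\qquad t\ge t_0 .
\]
The set $\mathcal E$ allows for non-unique multipliers and conserved quantities.

For $0\le\delta<1/2$, let $\mathcal I_\delta$ be the instance in $\R^3$ with $f_i(x)=\frac12\|x-(0,0,-1)\|^2$ and
\[
\Omega_1=\{(s,y,z):0\le s,z\le2,\ sz\ge y^2\},\qquad\Omega_2=[-3,3]\times[\delta,\delta+3]\times[-3,3].
\]
Its solution is not Lipschitz in $\delta$. This phenomenon is known in the perturbation theory of conic programs \cite{bs}.

\begin{theorem}\label{th_stab}
If (\ref{tan}) is exponentially stable on $\mathcal I_0$, then for every small $\delta>0$ it does not converge to the solution of $\mathcal I_\delta$.
\end{theorem}

\begin{proof}
The solution of $\mathcal I_0$ is the origin. For $\delta>0$ the solution has $y=\delta$ and $z=\delta^2/s$. The function $s^2+(1+\delta^2/s)^2$ is decreasing for $s<\delta^{2/3}$. Hence the solution of $\mathcal I_\delta$ has norm at least $\delta^{2/3}$.

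In the run on $\mathcal I_\delta$, replace $x_2$ by $x_2-(0,\delta,0)$. The result solves the inclusion for $\mathcal I_0$, with a change of size $O(\delta)$ in the initial state and an additive disturbance of size $O(\delta)$. By monotonicity of normal cones and Gronwall's inequality, such perturbations move a solution by $O(\delta)$ over any interval of fixed length.

Choose $T$ with $Me^{-\alpha T}\le1/2$, and a time $t_1$ at which the run on $\mathcal I_0$ is within $\rho/2$ of $\mathcal E$. Let $d_j$ be the distance of the translated run from $\mathcal E$ at time $t_1+jT$. For small $\delta$, induction gives
\[
d_j\le\rho,\qquad d_{j+1}\le d_j/2+C\delta .
\]
Therefore $\limsup_j\|x_1(t_1+jT)\|\le2C\delta<\delta^{2/3}$, which proves the claim.
\end{proof}

\section{EXAMPLES}

\begin{example}
Dykstra's algorithm for (\ref{inst}) has the state $(v,e_1,e_2)$. It computes $p_1=P_{\Omega_1}(v+e_1)$ and $p_2=P_{\Omega_2}(p_1+e_2)$, and its next state is
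\[
(p_2,\ v+e_1-p_1,\ p_1+e_2-p_2).
\]
It has gain $3$, so Theorem \ref{th_low}(i) applies. The same is true of ADMM and of projected primal-dual iterations with bounded parameters. It remains true after adding bounded momentum, scheduled restarts, or a recurrent network with bounded weights and Lipschitz activations. Polynomially growing parameters are covered by Theorem \ref{th_low}(ii).

In continuous time, Theorem \ref{th_flow} applies to the primal-dual flow
\[
\dot x_i=P_{\Omega_i}\big(x_i-\nabla f_i(x_i)-(x_i-x_j)-(\lambda_i-\lambda_j)\big)-x_i,\qquad\dot\lambda_i=x_i-x_j,
\]
where $\{i,j\}=\{1,2\}$, and to all its definable Lipschitz modifications.
\end{example}

\begin{example}
On the same instances, the flow of \cite{source} is the subgradient flow of
\[
h_1(x_1)+h_2(x_2)+K_0\|x_1-x_2\|_1 .
\]
Write $2(x^\circ-x^*)=\nu_1+\nu_2$ with $\nu_i\in\mathcal N_{\Omega_i}(x^*)$. Both sets contain a fixed ball $B(\bar x;1/2)$, so $\|\nu_i\|\le2\langle\nu_i,x^*-\bar x\rangle$. Adding these inequalities bounds $\|\nu_1\|+\|\nu_2\|$ by an absolute constant.

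If $K_0$ exceeds this constant, then $(\nu_2-\nu_1)/(2K_0)\in[-1,1]^m$, and $(x^*,x^*)$ minimizes the penalized function. That function is $1$-strongly convex. The flow therefore converges at the rate $e^{-t}$ for every $\varphi\in\Phi$, with the same $K_0$.
\end{example}

\section{CONCLUSION}

With local set constraints, exponential convergence on all instances requires an operation of unbounded gain, such as the sign function of \cite{source}. We proved this for arbitrary iterations in $\R^3$ and for definable flows in $\R^5$. For Lipschitz iterations in fixed dimension $m\ge3$, the optimal rate is $\exp(-\Theta(\sqrt{k\log k}))$. The optimal rate of definable flows remains open. For flows with tangent-cone projections, we excluded exponential stability, but not exponential convergence of the output without stability.

\end{document}
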